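# Leaving the Span in Classification: Sharp Limits of Learning and Anti-Learning for Label-Linear Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under square loss, a kernel machine needs a constant fraction of the $N$ columns of a Hadamard matrix in order to learn its rows. This paper establishes the counterpart for classification by rules whose score is linear in the training labels. These include ridge regression with any kernel chosen without the labels. Given $N^\theta$ random examples, $0<\theta<1$, and averaging over the rows, such a rule departs from chance by $O(\sqrt\theta)$. For large $N$ it also errs with probability at least of order $(1-\theta)/\log\frac{2}{1-\theta}$. Both limits apply to anti-learning as well as to learning, and the first holds for every nearly orthogonal family of targets. For Sylvester matrices both are attained up to constant factors, the second by negating an anti-learning vote. We also build this vote into a kernel, with which ordinary ridge regression reaches average error $\epsilon$ from $N^{1-c\epsilon^3}$ examples.

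## 1 Introduction

A classifier is said to *anti-learn* when its performance on new data is systematically worse than random. Kowalczyk and Chapelle [12] proved that many standard algorithms anti-learn perfectly on certain symmetric data sets, among them data built from a Hadamard matrix. In the same year Warmuth and Vishwanathan [19] used Hadamard matrices to expose a different weakness. Whatever the kernel, a predictor in the span of $n$ training instances has square loss at least $1-n/N$, on average over the $N$ rows taken as targets.

The relation between these results is left unresolved in [12], where the first difference listed is the loss: one concerns regression and the other classification. The difference matters. On a class symmetric polyhedron the scores can be negligible while all their signs are right, or all wrong. A bound on square loss therefore says little about accuracy. Moreover, a strong classification bound based only on the dimension of the span would settle a long-standing problem in circuit complexity [10].

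In this paper we use a different property of many kernel machines: their score is a linear function of the training labels. This covers ridge regression, minimum norm interpolation, Parzen windows and nearest neighbours, with any kernel chosen without the labels. In general it does not cover the support vector machine or the perceptron.

For this class we determine, up to constant factors, the best average accuracy on the Sylvester–Hadamard problem from $n=N^\theta$ examples, as $N\to\infty$:

$$\text{accuracy}-\tfrac12\;\asymp\;\sqrt\theta,\qquad\qquad 1-\text{accuracy}\;\asymp\;\frac{1-\theta}{\log\big(2/(1-\theta)\big)} .$$

The first relation is informative for small $\theta$ and the second for $\theta$ close to 1. Thus vanishing error needs $N^{1-o(1)}$ examples, much as in regression. Any fixed error, however, is reached with a polynomial saving, and an optimal way to obtain the saving is to exploit anti-learning.

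Section 2 introduces the setting and three lemmas. Section 3 proves the two limits, and Section 3.1 shows that they are attained. In Section 3.2 we obtain a polynomial saving with ridge regression itself. Section 4 discusses the results and earlier work.

## 2 Label-Linear Rules and Orthogonal Targets

Let $X$ be a finite set with a probability distribution $\mu$, and let $h_1,\dots,h_M:X\to\{\pm1\}$ be the *targets*. The training instances $T=(x_1,\dots,x_n)$ are drawn independently from $\mu$. For the target $h_s$ the learner receives the labels $y_i=h_s(x_i)$ and returns a score $f_{T,s}:X\to\mathbb R$.

We write $\mathbb E_s$ and $\mathbb P_s$ for the uniform average over targets, $\log$ for the binary logarithm, and $c,C$ for positive absolute constants. Terms $o(1)$ tend to zero as the matrix grows, with the other parameters fixed.

### 2.1 Performance Measures

With $\operatorname{sgn}0=0$, so that a tie counts as half an error, the accuracy on one target is

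$$\mathrm{acc}_s(T)=\tfrac12+\tfrac12\,\mathbb E_{x\sim\mu}\big[h_s(x)\operatorname{sgn}f_{T,s}(x)\big].$$

We use two averages:

$$\mathrm{ACC}=\mathbb E_T\,\mathbb E_s\,\mathrm{acc}_s(T),\qquad \mathrm{DEV}=\mathbb E_T\,\mathbb E_s\,\big|\mathrm{acc}_s(T)-\tfrac12\big| .$$

*Remark 1.* Clearly $|\mathrm{ACC}-\frac12|\le\mathrm{DEV}$. The number $\frac12+\mathrm{DEV}$ is the accuracy of a learner who is told, for each target and training set, whether to negate the classifier. A bound on DEV thus limits learning, anti-learning and any combination of the two. □

### 2.2 Label-Linear Rules

**Definition 1.** *A rule is* label-linear *if there are real weights $w_i(T,x)$, not depending on the labels, such that*

$$f_{T,s}(x)=\sum_{i=1}^n w_i(T,x)\,h_s(x_i).$$

The weights may depend in any way on $T$, on the test point, on $\mu$ and on the family of targets. Randomised rules are covered by conditioning on their randomness.

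*Example 1 (Ridge regression).* Kernel ridge regression has the weight vector $(K+\lambda I)^{-1}\mathbf k(x)$, where $K$ is the Gram matrix of $T$ and $\mathbf k(x)$ lists the kernel values between $T$ and $x$. It is label-linear, and so are its limit as $\lambda\downarrow0$ and its version with an intercept. Further examples are Gaussian process regression, regression on kernel principal components, gradient descent on square loss started at zero, Parzen windows and nearest neighbour votes. In each case the kernel and the tuning parameters may be chosen using unlabelled data. □

### 2.3 Hadamard Targets

In a *Hadamard problem*, $M=|X|=N$, the distribution $\mu$ is uniform, and the targets are the rows of an $N\times N$ matrix with entries $\pm1$ and orthogonal rows. The *Sylvester problem* is the case

$$X=\mathbb F_2^d,\qquad N=2^d,\qquad h_s(x)=(-1)^{s\cdot x}\quad(s\in\mathbb F_2^d).$$

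*Example 2 (Anti-learning on a flat).* Let $V\subset\mathbb F_2^d$ be a subspace of dimension $k$. We call $x+(V\setminus\{0\})$ a *punctured $k$-flat around $x$*. Unless $s\perp V$, the target $h_s$ is balanced on $x+V$, so

$$\sum_{v\in V\setminus\{0\}}h_s(x+v)=-h_s(x).\tag{1}$$

Hence the majority vote of the punctured flat is wrong at $x$ for all but a fraction $2^{-k}$ of the targets. The Hadamard data of [12] anti-learn because every feature is orthogonal to the labels. Identity (1) is the instance of this for the constant feature. □

We need three lemmas. The first approximates a linear threshold function from above.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. For every $w\in\mathbb R^n$ and every even $k\ge2$, there is a polynomial $P$ of degree at most $2k$ such that $P(y)\ge\operatorname{sgn}(w\cdot y)$ on $\{\pm1\}^n$ and $\mathbb E\,P(y)\le C_0/\sqrt k$ for uniform $y$.*

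The second concerns functions of the index $s$ in a Hadamard problem. Put $\langle f,g\rangle=\mathbb E_s f(s)g(s)$ and $\|f\|_p^p=\mathbb E_s|f(s)|^p$. The columns $\chi_x(s):=h_s(x)$ form an orthonormal basis.

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\gamma<1$ and $\kappa=c_0\gamma/\log(2/\gamma)$. Consider any Hadamard problem with $N\ge N_0(\gamma)$ and $n\le N^{1-\gamma}$. With probability at least $1-2/N$ over $T$,*

$$\|f\|_1^2\ge\kappa\|f\|_2^2\qquad\text{for all } f\in\operatorname{span}\{\chi_{x_1},\dots,\chi_{x_n}\}.\tag{2}$$

The third says when the configuration of Example 2 occurs in a random set.

**Lemma 3.** *Fix $k\ge1$ and $0<\eta<k/(2^k-1)$. Let each point of $\mathbb F_2^d$ belong to $A$ independently with probability $p\ge N^{-\eta}$. Then for every $x$, with probability $1-o(1)$, the set $A$ contains a punctured $k$-flat around $x$.*

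The proofs are in the Appendix.

## 3 Limits of Learning and Anti-Learning

Our first theorem applies to any family with large statistical query dimension in the sense of [4].

**Theorem 1.** *Let $M\ge2$ and suppose that $|\mathbb E_\mu h_sh_{s'}|\le1/M$ for all $s\ne s'$. Then every label-linear rule satisfies*

$$\mathrm{DEV}\le C\sqrt{\frac{\log(n+1)}{\log M}} .$$

*Proof.* Let $k$ be the largest even integer with $(n+1)^{2k}\le M^{1/4}$. If $k=0$, the claim is trivial for large $C$. Otherwise $k\ge\log M/(16\log(n+1))$, and it suffices to show that $\mathrm{DEV}=O(k^{-1/2})$.

Let $\mathcal I$ be the family of subsets of $\{1,\dots,n\}$ of size at most $2k$. Since $|\mathcal I|\le(n+1)^{2k}\le M^{1/4}$,

$$|\mathcal I|\sqrt{2/M}\le\sqrt2\,(n+1)^{-2k}\le k^{-1/2}.\tag{3}$$

Fix $T$. For each $x$, take the polynomial $P_x$ of Lemma 1 for the weights $w(T,x)$. Then $-P_x(-y)\le\operatorname{sgn}(w(T,x)\cdot y)\le P_x(y)$. Put

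$$U_x(y)=\tfrac12\big(P_x(y)-P_x(-y)\big),\qquad D_x(y)=\tfrac12\big(P_x(y)+P_x(-y)\big),$$

so that $|\operatorname{sgn}(w(T,x)\cdot y)-U_x(y)|\le D_x(y)$.

Expand both polynomials in the monomials $y_I=\prod_{i\in I}y_i$, $I\in\mathcal I$. Each coefficient is bounded by the mean absolute value of the polynomial on the cube. As $D_x\ge0$, its coefficients are at most $C_0/\sqrt k$ in modulus. The coefficients $u_I(x)$ of $U_x$ are at most $1+C_0$ in modulus.

Let $y^s$ be the vector of training labels for the target $h_s$. Then

$$2\,\big|\mathrm{acc}_s(T)-\tfrac12\big|\le\mathbb E_xD_x(y^s)+\sum_{I\in\mathcal I}\big|\mathbb E_x\,h_s(x)u_I(x)\big| .\tag{4}$$

The Gram matrix of the targets in $L^2(\mu)$ has norm at most 2, and $u_I$ does not depend on $s$. Hence $\sum_s(\mathbb E_xh_su_I)^2\le2(1+C_0)^2$. By the Cauchy–Schwarz inequality and (3), the sum in (4) has average over $s$ at most $(1+C_0)/\sqrt k$.

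For the other term, put $b_I=\mathbb E_s\,y^s_I$. Then $\mathbb E_sD_x(y^s)\le C_0k^{-1/2}\sum_{I\in\mathcal I}|b_I|$. We have $b_\emptyset=1$, and for $I\neq\emptyset$ the independence of the training instances gives

$$\mathbb E_T\,b_I^2=\mathbb E_{s,s'}\big(\mathbb E_\mu h_sh_{s'}\big)^{|I|}\le2/M .$$

By (3), $\mathbb E_T\sum_I|b_I|\le2$. Averaging (4) completes the proof. □

For instance, the parities of $r$ out of $d$ uniform bits are orthogonal. To classify them with $\mathrm{ACC}\ge0.51$, ridge regression needs $n+1\ge\binom dr^{c}$, whatever the kernel.

Theorem 1 is void once $n$ is a large power of $M$. The next theorem covers all exponents below 1.

**Theorem 2.** *Let $0<\gamma<1$. In every Hadamard problem with $N\ge N_1(\gamma)$ and $n\le N^{1-\gamma}$, every label-linear rule satisfies*

$$\tfrac12-\mathrm{DEV}\ \ge\ \frac{c\,\gamma}{\log(2/\gamma)} .$$

*In particular, both $\mathrm{ACC}$ and $1-\mathrm{ACC}$ are at least $c\gamma/\log(2/\gamma)$.*

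*Proof.* Fix $T$ satisfying (2), and let $\Pi$ be the orthogonal projection onto the span in (2). Put $\sigma(s)=1$ if $\mathrm{acc}_s(T)\ge\frac12$, and $\sigma(s)=-1$ otherwise. For each $x$ define

$$g_x=\sum_iw_i(T,x)\chi_{x_i},\qquad F_x=\sigma\chi_xg_x .$$

Thus $g_x(s)$ is the score at $x$ for the target $h_s$, and

$$\mathbb E_s\Big(\tfrac12-\big|\mathrm{acc}_s(T)-\tfrac12\big|\Big)=\mathbb E_x\Big[\mathbb P_s(F_x<0)+\tfrac12\mathbb P_s(F_x=0)\Big].\tag{5}$$

The functions $\sigma\chi_x$, $x\in X$, form an orthonormal basis, so $\mathbb E_x\|\Pi(\sigma\chi_x)\|_2^2\le n/N$. Hence $\|\Pi(\sigma\chi_x)\|_2^2\le\kappa/4$ for all but a fraction $4n/(\kappa N)=o(1)$ of the points $x$.

Consider such an $x$. If $g_x=0$, the bracket in (5) equals $\frac12$. Otherwise, by (2),

$$|\mathbb E_sF_x|=|\langle\Pi(\sigma\chi_x),g_x\rangle|\le\tfrac12\sqrt\kappa\,\|g_x\|_2\le\tfrac12\|g_x\|_1 .$$

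Since $|F_x|=|g_x|$, the negative part of $F_x$ has mean at least $\|g_x\|_1/4$. The Cauchy–Schwarz inequality and (2) now give

$$\mathbb P_s(F_x<0)\ge\frac{\|g_x\|_1^2}{16\|g_x\|_2^2}\ge\frac\kappa{16}.$$

Averaging over $x$ and $T$ yields $\frac12-\mathrm{DEV}\ge(1-o(1))\kappa/16$. □

### 3.1 Attaining the Limits

**Standing Assumption:** In the rest of Section 3 we consider the Sylvester problem with $n=\lfloor N^\theta\rfloor$, where $0<\theta<1$ is fixed, $\gamma=1-\theta$, and $N\to\infty$.

We shall use the following coupling. An independent Poisson variable with mean $n-n^{2/3}$ is at most $n$ with probability $1-o(1)$. Taking that many draws shows that, with probability $1-o(1)$, the sample $T$ contains a random set which includes each point independently with probability

$$p=(1-o(1))\,n/N.\tag{6}$$

**Theorem 3.** *There are label-linear rules satisfying, respectively,*

$$\mathrm{ACC}\ge\frac12+\frac{\sqrt\theta}4-o(1)\qquad\text{and}\qquad\mathrm{ACC}\ge1-\frac{2\gamma}{\log(2/\gamma)}-o(1).$$

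*Their negations anti-learn to the same degree. Thus Theorems 1 and 2 are sharp up to the values of the constants.*

*Proof.* For the first rule, let $r=2m+1$ be the least odd integer exceeding $1/\theta$. Then $1\le m\le1/\theta$. Form $r$ disjoint groups of $\lfloor n/r\rfloor$ training instances, and consider the tuples with one member from each group.

The sums of distinct tuples are uniform and pairwise independent. The number of tuples with sum $x$ therefore has mean $\Lambda=\lfloor n/r\rfloor^r/N\to\infty$ and variance at most $\Lambda$. For uniform $x$, the expected number of linearly dependent tuples with sum $x$ is at most $\Lambda2^r/N$. So with probability $1-o(1)$, some linearly independent tuple has sum $x$.

Choose such a tuple using only $T$ and $x$, and call its labels $y_1,\dots,y_r$. Predict with the score $(-1)^m(y_1+\dots+y_r)$, or with zero if there is no such tuple. For uniform $s$ these labels are independent uniform signs, and their product is $h_s(x)$. Averaging first over $y_1$, we obtain

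$$(-1)^m\,\mathbb E\Big[y_1\cdots y_r\operatorname{sgn}\sum_iy_i\Big]=\mathbb P(y_2+\dots+y_r=0)=\binom{2m}m4^{-m}\ge\frac1{2\sqrt m}\ge\frac{\sqrt\theta}2 .$$

This gives the first bound.

For the second rule, let $k\ge1$ be the largest integer with $k/(2^k-1)>\gamma$. By (6) and Lemma 3, with probability $1-o(1)$ the sample contains a punctured $k$-flat around $x$. Choose one using only $T$ and $x$, and predict with minus the sum of its labels. If there is none, use the score zero. By (1) the average error is at most $2^{-k}+o(1)$.

The maximality of $k$ gives $2^{k+1}\ge(k+1)/\gamma\ge2/\gamma$. Hence $2^{-k}\le2\gamma/(k+1)\le2\gamma/\log(2/\gamma)$. □

### 3.2 Building Anti-Learning into a Kernel

The rules of Theorem 3 search the sample afresh for every test point. Ridge regression has less freedom, since its score must lie in the span of $n$ kernel functions. It can nevertheless profit from (1).

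The idea is to use the identity twice. The first use expresses most labels through the labels on a small fixed set $A$. The second recovers the labels on $A$ from the sample.

**Theorem 4.** *Let $0<\epsilon<\frac12$, $\lambda\ge0$ and $1-\epsilon^3/2048\le\theta<1$. For all large $N$ there is a positive semidefinite kernel on $\mathbb F_2^d$, the same for all targets, for which ridge regression with parameter $\lambda$ and no intercept has $\mathrm{ACC}\ge1-\epsilon$. There is another such kernel for which $\mathrm{ACC}\le\epsilon$. Here $\lambda=0$ means minimum norm least squares.*

*Proof.* Let $q=2^k$ be the least power of two with $q\ge4/\epsilon$. Let $R$ be the least power of two with $R\ge2kq^2$, and put $\eta=k/q$. Since $q<8/\epsilon$, we have $\gamma<1/(4q^3)$. Since $R<4kq^2$, it follows that $\gamma R<\eta$.

*The set $A$.* Apply Lemma 3 with $p=N^{-\eta}$. By Markov's inequality there is a set $A$ with $|A|\le2N^{1-\eta}$ which contains a punctured $k$-flat around all but $o(N)$ points $x$. Call these points *covered*, and for each of them fix such a flat $x+(V_x\setminus\{0\})$.

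*The cells.* Put $J=\lceil2k(N/n)^{R-1}\rceil$. For each $a\in A$ we choose $J$ punctured $(\log R)$-flats around $a$, called the *cells of $a$*, so that all cells are pairwise disjoint. Each cell has $R-1$ points. Together they occupy $O(N^{1-\eta+\gamma(R-1)})=o(N)$ points.

The cells can be chosen one after another. Indeed, a random punctured flat around $a$ contains on average at most $(R-1)\,o(N)/(N-1)<1$ points that are already used.

*The kernel.* Take orthonormal vectors $\mathbf e_x$ for $x\in X$ and $\mathbf u_a$ for $a\in A$. Define

$$\Phi(x)=\begin{cases}\mathbf e_x-\dfrac1{R-1}\Big(\mathbf u_a+\displaystyle\sum_{z\in Z}\mathbf e_z\Big),& x\text{ lies in a cell }Z\text{ of }a,\\[2mm] \mathbf e_x-\displaystyle\sum_{v\in V_x\setminus\{0\}}\mathbf u_{x+v},& x\text{ is covered and lies in no cell},\\[2mm] \mathbf e_x,&\text{otherwise.}\end{cases}\tag{7}$$

The kernel is $\Phi(x)\cdot\Phi(x')$. For a weight vector $\omega$, write $f=\omega\cdot\Phi$ and $\omega_a=\omega\cdot\mathbf u_a$. Then

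$$\sum_{z\in Z}f(z)=-\omega_a\qquad\text{for every cell }Z\text{ of }a.\tag{8}$$

Conversely, any function $f$ and numbers $\omega_a$ satisfying (8) arise from some $\omega$. To see this, take $\omega\cdot\mathbf e_x=f(x)$ on the cells, and solve for $\omega\cdot\mathbf e_x$ elsewhere. Hence the minimisation of the squared training residuals splits into independent problems, one for the cells of each $a$ and one for each remaining point.

*The least squares solution.* Call a cell *complete* if all its points occur in $T$. Call $a$ *good* if it has a complete cell and none of its complete cells has direction space orthogonal to $s$.

Let $a$ be good. By (1), the labels on each of its complete cells sum to $-h_s(a)$. With $\omega_a=h_s(a)$ we can then fit all training points in the cells of $a$ exactly, because each incomplete cell has an unseen point which can absorb the constraint (8). Every least squares solution therefore has zero residual on these points. Applying (8) to a complete cell gives $\omega_a=h_s(a)$.

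Now let $x$ be covered, outside the cells and not in $T$. The vector $\mathbf e_x$ is orthogonal to all training vectors, so the minimum norm solution has $\omega\cdot\mathbf e_x=0$. If all the points $x+v$, $v\in V_x\setminus\{0\}$, are good and $s\not\perp V_x$, then by (1),

$$f(x)=-\sum_{v\in V_x\setminus\{0\}}h_s(x+v)=h_s(x).\tag{9}$$

*The probability of failure.* The three conditions on $x$ hold with probability $1-o(1)$, and $s\perp V_x$ has probability $1/q$.

Fix $a\in A$. By (6) and the disjointness of the cells, $a$ has no complete cell with probability at most

$$(1-p^{R-1})^J+o(1)\le e^{-2k}+o(1)\le q^{-2}+o(1).$$

The expected number of its complete cells is at most $J(n/N)^{R-1}=2k+o(1)$. Independently of $T$, each direction space is orthogonal to $s$ with probability $1/R$, and $2k/R\le q^{-2}$. Thus $a$ fails to be good with probability at most $2q^{-2}+o(1)$.

Altogether, (9) fails with probability at most $3/q+o(1)$, which is below $\epsilon$ for large $N$. This proves the claim for $\lambda=0$.

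As the ridge parameter tends to zero, the ridge solution tends to the minimum norm solution. There are finitely many triples $(T,s,x)$, so the signs in (9) persist for a sufficiently small parameter. Multiplying the kernel by a constant converts that parameter into any prescribed $\lambda>0$.

Finally, reversing the sign of the sum in the second line of (7) turns (9) into $f(x)=-h_s(x)$. This gives the anti-learning kernel. □

**Corollary 1.** *Fix $0<\epsilon<\frac12$. Let $n^*$ be the least sample size at which ridge regression, with the best possible kernel, has $\mathrm{ACC}\ge1-\epsilon$ on the Sylvester problem. For all large $N$,*

$$\max\Big\{N^{c(1/2-\epsilon)^2},\ N^{1-C\epsilon\log(1/\epsilon)}\Big\}\ \le\ n^*\ \le\ N^{1-c\epsilon^3}.$$

*The same bounds hold for anti-learning, that is, for $\mathrm{ACC}\le\epsilon$.*

*Proof.* Apply Theorem 1, Theorem 2 with $\gamma=C\epsilon\log(1/\epsilon)$ when this is below 1, and Theorem 4. □

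## 4 Discussion

**Regression versus classification.** With $N^\theta$ examples, the square loss bound of [19] is $1-o(1)$ for every $\theta<1$, so regression achieves nothing. Classification by label-linear rules improves gradually with $\theta$, at the rates given in the Introduction. Theorem 4 shows that the gap is present for ridge regression itself. The reason can be read from (1). On a fraction $2^{-k}$ of the targets, the negated vote has the wrong sign and magnitude $2^k-1$. Square loss is dominated by these rare targets, whereas accuracy counts each of them once.

**One kernel for many targets.** In the Hadamard example of [12] the label row is deleted from the data, so the kernel depends on the target. Theorem 2 shows that this is essential for label-linear rules. With one kernel for all rows, the average accuracy cannot tend to zero unless $n=N^{1-o(1)}$. Theorems 3 and 4 respond to another question raised in [12], that of putting anti-learning to use.

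**Relation to lower bounds for kernels.** Ben-David, Eiron and Simon [3] and Forster [9] bound the dimension or margin needed to represent a class exactly. Kamath, Montasser and Srebro [10] allow errors and obtain bounds in terms of the statistical query dimension for square loss. They also explain why a strong analogue for the 0/1 loss, for an explicit class, would yield new lower bounds for depth-two threshold circuits.

Theorem 1 avoids this obstacle by restricting the algorithm, while leaving the kernel arbitrary. Some restriction beyond the dimension of the span is necessary. Alman and Williams [1] showed that changing one percent of the entries of the Sylvester matrix can reduce its rank to $N^{o(1)}$. To our knowledge, Theorems 1 and 2 are the first classification bounds polynomial in $N$ for ridge regression with an arbitrary kernel on this problem. Their work [1] also precedes ours in showing that Sylvester matrices have unexpectedly good low rank approximations. The point of Theorem 4 is that least squares can find such an approximation from a random sample.

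**Origin of the tools.** Lemma 1, with an additional logarithmic factor, is due to Diakonikolas, Gopalan, Jaiswal, Servedio and Viola [7]. We include a proof because the sharp order is needed here.

That (2) holds with some $\kappa(\gamma)>0$ follows from Bourgain's theorem on $\Lambda(p)$ sets [6]. Talagrand [15, 16] developed the approach through uniform convexity, and treated $n$ proportional to $N$ with $\kappa$ of order $1/(\log N\log\log N)$. We need the dependence on $\gamma$, and give a short direct proof. It combines uniform convexity, used in the spirit of [15, 18], with a greedy encoding in the style of Kleitman and Winston [11].

Counting subspaces in random subsets of $\mathbb F_2^d$, as in Lemma 3, was used by Błasiok et al. [5] for lower bounds in sparse recovery.

**Support vector machines.** If the hard margin solution meets all its margin constraints with equality, it is the minimum norm interpolant of the labels. This is common in high dimension [13, 14]. The bounds on DEV in Theorems 1 and 2 therefore extend to the hard margin machine, with an added term equal to the probability, over $T$ and $s$, that this coincidence fails. We prove nothing about it beyond that.

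**Model selection.** Suppose that the labels are used to choose among $L$ fixed label-linear rules and their negations. Bounding a maximum by a sum shows that Theorem 1 holds with an additional factor $L$. Unrestricted learning of the kernel from the labels is not covered.

**Future Research.** The following questions remain open.

1. Close the gap between $\epsilon^3$ and $\epsilon\log(1/\epsilon)$ in Corollary 1. Our constant factor sharpness concerns the whole label-linear class, not ridge regression alone.
2. Decide whether ridge regression can attain a constant advantage from $N^\theta$ examples for arbitrarily small $\theta$, as the first rule of Theorem 3 does.
3. Find an efficiently computable kernel with the properties of Theorem 4. Ours is obtained by probabilistic and greedy choices, and depends on $n$ and $\epsilon$.
4. Extend Theorem 2 from Hadamard matrices to arbitrary orthogonal families.

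## Conclusions

For rules that are linear in the labels, the Hadamard obstacle to kernel methods carries over from regression to classification. It limits anti-learning to the same extent as learning: neither can approach perfection, on average over the targets, with fewer than $N^{1-o(1)}$ examples. For Sylvester matrices, any fixed error can still be reached with polynomially fewer than $N$ examples. Negating an anti-learning vote achieves the best saving in the exponent up to a constant factor, and a suitable kernel lets ridge regression obtain part of it.

## References

1. J. Alman and R. Williams, *Probabilistic rank and matrix rigidity*, STOC 2017.
2. K. Ball, E. Carlen and E. Lieb, *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math. **115** (1994), 463–482.
3. S. Ben-David, N. Eiron and H. U. Simon, *Limitations of learning via embeddings in Euclidean half spaces*, JMLR **3** (2002), 441–461.
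4. A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich, *Weakly learning DNF and characterizing statistical query learning using Fourier analysis*, STOC 1994.
5. J. Błasiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao, *An improved lower bound for sparse reconstruction from subsampled Hadamard matrices*, FOCS 2019.
6. J. Bourgain, *Bounded orthogonal systems and the Λ(p)-set problem*, Acta Math. **162** (1989), 227–245.
7. I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio and E. Viola, *Bounded independence fools halfspaces*, SIAM J. Comput. **39** (2010), 3441–3462.
8. P. Erdős, *On a lemma of Littlewood and Offord*, Bull. Amer. Math. Soc. **51** (1945), 898–902.
9. J. Forster, *A linear lower bound on the unbounded error probabilistic communication complexity*, J. Comput. System Sci. **65** (2002), 612–625.
10. P. Kamath, O. Montasser and N. Srebro, *Approximate is good enough: probabilistic variants of dimensional and margin complexity*, COLT 2020.
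11. D. Kleitman and K. Winston, *On the number of graphs without 4-cycles*, Discrete Math. **41** (1982), 167–172.
12. A. Kowalczyk and O. Chapelle, *An analysis of the anti-learning phenomenon for the class symmetric polyhedron*, ALT 2005.
13. V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu and A. Sahai, *Classification vs regression in overparameterized regimes: does the loss function matter?*, JMLR **22** (2021).
14. D. Hsu, V. Muthukumar and J. Xu, *On the proliferation of support vectors in high dimensions*, AISTATS 2021.
15. M. Talagrand, *Sections of smooth convex bodies via majorizing measures*, Acta Math. **175** (1995), 273–300.
16. M. Talagrand, *Selecting a proportion of characters*, Israel J. Math. **108** (1998), 173–191.
17. J. D. Vaaler, *Some extremal functions in Fourier analysis*, Bull. Amer. Math. Soc. **12** (1985), 183–216.
18. R. van Handel, *Chaining, interpolation, and convexity*, J. Eur. Math. Soc. **20** (2018), 2413–2435.
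19. M. K. Warmuth and S. V. N. Vishwanathan, *Leaving the span*, COLT 2005.

## Appendix: Proofs of the Lemmas of Section 2

### Proof of Lemma 1

Order the weights so that $|w_1|\ge|w_2|\ge\cdots$, and put

$$Y=\sum_{i\le k}w_iy_i,\qquad Z=\sum_{i>k}w_iy_i,\qquad\tau^2=\sum_{i>k}w_i^2 .$$

If $\tau=0$, the function $\operatorname{sgn}(w\cdot y)$ has degree at most $k$ and mean zero, so it can serve as $P$. Otherwise let $\Delta=20\tau/\sqrt k$.

We first show that $w\cdot y$ falls in any interval of length $\Delta$ with probability $O(k^{-1/2})$. There are two cases.

- If $|w_k|\ge\tau/\sqrt k$, condition on $Z$. By the Littlewood–Offord inequality [8], $Y$ falls in any interval of length $|w_k|$ with probability at most $\binom k{k/2}2^{-k}\le k^{-1/2}$. Twenty such intervals cover one of length $\Delta$.
- If $|w_k|<\tau/\sqrt k$, condition on $Y$. Since $\sum_{i>k}|w_i|^3\le\tau^3/\sqrt k$, the Berry–Esseen theorem for $Z$ gives the claim.

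Beurling's function $B$ (see [17]) is entire of exponential type $2\pi$ and satisfies

$$0\le B(u)-\operatorname{sgn}u\le2\Big(\frac{\sin\pi u}{\pi u}\Big)^2\qquad(u\in\mathbb R).$$

The right side is $O(1/(1+u^2))$, and $\mathbb E\operatorname{sgn}(w\cdot y)=0$. Splitting the line into intervals of length $\Delta$ therefore gives $\mathbb E\,B(w\cdot y/\Delta)=O(k^{-1/2})$.

Since $|B|\le3$ on $\mathbb R$, Bernstein's inequality gives $|B^{(k)}|\le3(2\pi)^k$. Define

$$P(y)=\sum_{j<k}\frac{B^{(j)}(Y/\Delta)}{j!}\Big(\frac Z\Delta\Big)^j+\frac3{k!}\Big(\frac{2\pi Z}\Delta\Big)^k .$$

Any function of $Y$ has degree at most $k$ on the cube, so $P$ has degree at most $2k$. As $k$ is even, Taylor's theorem gives

$$\operatorname{sgn}(w\cdot y)\le B(w\cdot y/\Delta)\le P(y)\le B(w\cdot y/\Delta)+\frac6{k!}\Big(\frac{2\pi Z}\Delta\Big)^k .$$

The even moments of $Z$ are at most the Gaussian ones, so $\mathbb EZ^k\le\tau^kk!/(2^{k/2}(k/2)!)$. Using $(k/2)!\ge(k/2e)^{k/2}$, the last term has mean at most $6(4e\pi^2/400)^{k/2}\le6\cdot2^{-k/2}$. Hence $\mathbb EP=O(k^{-1/2})$. □

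### Proof of Lemma 2

Write $\hat g(x)=\langle g,\chi_x\rangle$. Then $\sum_x\hat g(x)^2=\|g\|_2^2$ and $|\hat g(x)|\le\|g\|_1$. Put

$$\delta=2\kappa,\qquad p=1+\frac1{\ln(1/\delta)},\qquad b=\lceil8/\gamma\rceil,\qquad D=2e^2\delta\ln(1/\delta).$$

For a sufficiently small absolute constant $c_0$ we have $1<p\le2$ and $3bD\le\frac14$.

Let $\mathcal G$ be the set of functions $g$ with $\|g\|_2\le1$ that are supported on at most $\delta N$ indices. Hölder's inequality gives

$$\|g\|_p^2\le\delta^{2/p-1}\le e^2\delta\qquad(g\in\mathcal G).$$

The main step is to show that, with probability at least $1-2/N$,

$$\sum_{x\in T}\hat g(x)^2\le\tfrac12\qquad\text{for all }g\in\mathcal G,\tag{10}$$

where the sum is over the distinct points of $T$.

*Greedy approximation.* Cover $[-1,1]$ by $2N$ fixed closed intervals of length $1/N$. Given $g\in\mathcal G$, let $\mathcal K_0$ be the unit ball of $\|\cdot\|_2$. For $t=0,1,\dots$ proceed as follows.

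1. Let $g_t$ be the unique minimiser of $\|\cdot\|_p$ on $\mathcal K_t$. In particular $g_0=0$.
2. Let $\rho_t=\max_x|\hat g(x)-\hat g_t(x)|$, attained at a point $z_t$.
3. Choose one of the fixed intervals, $I_t$, containing $\hat g(z_t)$, and put $\mathcal K_{t+1}=\{h\in\mathcal K_t:\hat h(z_t)\in I_t\}$.

The sets $\mathcal K_t$ are compact, convex and decreasing, and all contain $g$. The function $g_t$ is determined by the pairs $(z_j,I_j)$, $j<t$. It therefore belongs to a family $\mathcal N_t$ of at most $(2N^2)^t\le N^{3t}$ functions, which depends on neither $g$ nor $T$.

For $1<p\le2$, the uniform convexity inequality [2] states that

$$\Big\|\frac{h+h'}2\Big\|_p^2+(p-1)\Big\|\frac{h-h'}2\Big\|_p^2\le\frac{\|h\|_p^2+\|h'\|_p^2}2 .$$

The midpoint of $g_t$ and $g_{t+1}$ lies in $\mathcal K_t$, so its norm is at least $\|g_t\|_p$. Also $\|g_{t+1}-g_t\|_p\ge|\hat g_{t+1}(z_t)-\hat g_t(z_t)|\ge\rho_t-1/N$. Hence

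$$\|g_{t+1}\|_p^2-\|g_t\|_p^2\ge\frac{p-1}2\,(\rho_t-1/N)_+^2 .$$

Since $\|g_t\|_p\le\|g\|_p$ for all $t$, summation yields

$$\sum_{t\ge0}(\rho_t-1/N)_+^2\le\frac{2e^2\delta}{p-1}=D.\tag{11}$$

*A union bound.* For $t\ge1$ and $h\in\mathcal N_t$, let

$$B_t(h)=\{x:\hat h(x)^2>N^{-\gamma/2}/t\}.$$

As $\|h\|_2\le1$, this set has at most $tN^{\gamma/2}$ points. The probability that at least $bt$ training instances fall in it is at most

$$\Big(\frac{e\,n\,|B_t(h)|}{bt\,N}\Big)^{bt}\le N^{-\gamma bt/2}\le N^{-4t}.$$

Summing over $h$ and $t$, with probability at least $1-2/N$ this happens for none of these sets. Assume that this is so.

Let $a_1\ge a_2\ge\cdots$ be the values of $|\hat g|$ at the distinct points of $T$, followed by zeros. Then $a_1\le\rho_0$. For $t\ge1$, if $T$ has at least $bt$ distinct points, one of those carrying the $bt$ largest values lies outside $B_t(g_t)$. In either case,

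$$a_{bt}\le\rho_t+\big(N^{-\gamma/2}/t\big)^{1/2}.$$

Grouping the indices into blocks of length $b$ and using (11), we obtain

$$\sum_ja_j^2\le b\Big(a_1^2+\sum_{t=1}^na_{bt}^2\Big)\le3b\Big(D+\frac{n+1}{N^2}+N^{-\gamma/2}(1+\ln n)\Big).$$

This is at most $\frac12$ for $N\ge N_0(\gamma)$, which proves (10).

*Conclusion.* Let $f$ belong to the span in (2), with $\|f\|_2=1$. By Markov's inequality, the set $E=\{s:|f(s)|>\|f\|_1/\delta\}$ has at most $\delta N$ elements. If it is not empty, then $g=f1_E/\|f1_E\|_2$ belongs to $\mathcal G$, and (10) gives

$$\|f1_E\|_2=\langle f,g\rangle=\sum_{x\in T}\hat f(x)\hat g(x)\le2^{-1/2}.$$

In either case $\frac12\le\|f1_{E^c}\|_2^2\le\|f\|_1^2/\delta$. Thus $\|f\|_1^2\ge\delta/2=\kappa$. □

### Proof of Lemma 3

Put $q=2^k$. Let $W$ count the $k$-dimensional subspaces $V$ with $x+(V\setminus\{0\})\subset A$. If $V$ and $V'$ are independent uniformly chosen $k$-dimensional subspaces, then

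$$\frac{\mathbb EW^2}{(\mathbb EW)^2}=\mathbb E\,p^{-(|V\cap V'|-1)}\le1+\sum_{j=1}^k\mathbb P\big(\dim(V\cap V')\ge j\big)\,N^{\eta(2^j-1)} .$$

The space $V$ contains at most $q^j$ linearly independent $j$-tuples. Each of them lies in $V'$ with probability at most $(q/N)^j$. The sum is therefore at most

$$\sum_{j=1}^kq^{2j}N^{-j+\eta(2^j-1)} .$$

Since $j/(2^j-1)$ decreases with $j$, every exponent of $N$ is negative. Chebyshev's inequality gives $\mathbb P(W=0)=o(1)$. □
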